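# On Transversality in Eigenvalue Optimization under One-Bit Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth approach to eigenvalue optimization rests on a transversality condition. Sard's theorem supplies this condition for almost every real perturbation, but says nothing about perturbations of finite precision. We prove a discrete counterpart. Consider a $C^3$ family of symmetric $n\times n$ matrices on $[-2,2]^m$, with $m\le n^{1/200}$, whose values and derivatives up to order three are bounded by $\exp(n^{1/200}/3)$. Add an affine function whose coefficients are independent random symmetric 0–1 matrices. With probability tending to one as $n\to\infty$, the new family is transversal throughout $[-1,1]^m$ to each manifold defined by the multiplicity of one eigenvalue, and all stationary points of the associated constrained problems are nondegenerate. Under a rank condition on the first derivatives it suffices to perturb the constant term. In particular, every interior local minimizer of the largest eigenvalue satisfies strict complementarity and the second-order sufficient condition. No convexity is assumed.

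**Key words.** eigenvalue optimization, transversality, second-order conditions, discrete random matrices, smoothed analysis

## 1. Introduction.

Minimizing the largest eigenvalue of a symmetric matrix $\mathcal A(x)$ tends to push several eigenvalues together, and the objective has a kink where they meet. Building on an algorithm of Overton [17], Shapiro and Fan [19] showed that the problem can be treated as a smooth constrained problem when $\mathcal A$ is transversal to the appropriate manifold of matrices with a multiple eigenvalue. Together with strict complementarity and a second-order condition, this yields quadratically convergent algorithms and differentiable dependence on the data.

In [19], as in later genericity theorems [1], [3], [7], regularity is obtained from a perturbation that ranges over a continuum. Matrices stored with finitely many digits form a set of measure zero, so these theorems do not apply to them. The question addressed here is whether the smallest digital perturbation, one random bit per entry, has the same effect.

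For a single matrix much is known. Tao and Vu [21] proved that a random graph has simple spectrum with high probability, and Campos, Jenssen, Michelen, and Sahasrabudhe [4] obtained an exponential bound for Wigner matrices. Han [12] studied small singular values at two locations. Nguyen [16] bounded the probability that $r$ eigenvalues lie in a short interval, with exponent $r(r-1)/2$ for fixed $r$, whereas the dimension count of [19] corresponds to $r(r+1)/2$. For a large deterministic matrix with discrete noise, the Gaussian estimates are known to fail [13], [20]. These results do not control derivatives with respect to parameters, which is what transversality requires.

We show that one bit per entry suffices, simultaneously for all eigenvalues and all points of a nonlinear family. The restrictions are that $n$ is large, that there are at most $n^{1/200}$ parameters, and that the $C^3$ norm of the family is at most $\exp(n^{1/200}/3)$. As in the optimization theory of [19], we treat one multiple eigenvalue at a time. The second-order conclusions concern individual eigenvalues and not their sums. We have not tried to optimize the exponents.

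The idea is as follows. Near an eigenvalue, a Schur complement reduces the family to a small matrix. This matrix and its first derivatives are quadratic polynomials in the bits of a few columns. Their joint characteristic function need not be small at all high frequencies. We prove that it can be large on only a few dyadic scales, so that the joint law behaves like one with a bounded density down to a very fine resolution. A volume argument then replaces Sard's theorem.

Section 2 states the results. In §3 they are derived from the estimate for the joint law. That estimate is proved in §§4 and 5, with the help of a counting lemma established in the Appendix.

## 2. Transversality and optimality conditions.

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $|\cdot|$ for the largest modulus of an entry. The letter $C$ denotes absolute constants, and $n$ is always larger than a suitable absolute constant. Put

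$$\nu=n^{1/200},\qquad R=e^{\nu}.$$

A *random bit matrix* $\Xi$ is a symmetric matrix with zero diagonal whose entries above the diagonal are independent and uniform on $\{0,1\}$.

For $0\le p<q\le n$ let

$$W(p,q)=\{A\in\mathcal S_n:\lambda_p>\lambda_{p+1}=\dots=\lambda_q>\lambda_{q+1}\},$$

where inequalities with an index out of range are omitted. For a smooth mapping $\mathcal A$ of $x\in\mathbb R^m$, put $V(p,q)=\mathcal A^{-1}(W(p,q))$ and $A_s(x)=\partial\mathcal A(x)/\partial x_s$.

Let $x\in V(p,q)$ and $r=q-p$, and let the columns of $E$ be an orthonormal basis of the eigenspace of $\lambda_q$. By [19, Theorem 2.2], $\mathcal A$ is transversal to $W(p,q)$ at $x$ if and only if

$$E^TE,\ E^TA_1(x)E,\ \dots,\ E^TA_m(x)E\quad\text{span }\mathcal S_r. \tag{2.1}$$

This condition is unchanged if $E$ is replaced by any other basis. Under it, $V(p,q)$ is locally a manifold of dimension $m+1-r(r+1)/2$ on which $\lambda_q$ is smooth. The point $x$ is stationary for $\lambda_q$ on this manifold if and only if some $B\in\mathcal S_r$ satisfies

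$$\operatorname{tr}B=1,\qquad \langle B,E^TA_s(x)E\rangle=0,\quad s=1,\dots,m. \tag{2.2}$$

The multiplier $B$ is then unique.

**Definition.** The mapping $\mathcal A$ is *regular at $x$* if the following hold for every $(p,q)$ with $x\in V(p,q)$.

(i) $\mathcal A$ is transversal to $W(p,q)$ at $x$.

(ii) If $x$ is stationary for $\lambda_q$ on $V(p,q)$, then both $B$ and the Hessian at $x$ of the restriction of $\lambda_q$ to $V(p,q)$ are nonsingular.

**THEOREM 2.1.** *Let $1\le m\le\nu$, and let $\mathcal A:[-2,2]^m\to\mathcal S_n$ be a $C^3$ mapping with the following properties.*

*(A) $\mathcal A$ and its partial derivatives of order at most three have norm at most $R$.*

*(B) For every $x$ and every $t\in\mathbb R^{m+1}$ with $|t|=1$, the matrix $t_0I_n+\sum_s t_sA_s(x)$ has at least $n/\nu$ singular values that are $\ge1/R$.*

*Then, with probability at least $1-2e^{-\nu^2}$, the mapping $\mathcal A(\cdot)+\Xi$ is regular at every point of $[-1,1]^m$.*

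Some condition such as (B) is needed, since a constant mapping stays constant. It can be dropped when the linear terms are perturbed too.

**THEOREM 2.2.** *Let $1\le m\le\nu$, and let $\Xi_0,\dots,\Xi_m$ be independent random bit matrices. Each of the following conclusions holds with probability at least $1-e^{-\nu}$.*

*(a) If a $C^3$ mapping $\mathcal A:[-2,2]^m\to\mathcal S_n$ satisfies (A) with $R^{1/3}$ in place of $R$, then $\mathcal A(x)+\Xi_0+\sum_s x_s\Xi_s$ is regular at every point of $[-1,1]^m$.*

*(b) If $A_0,\dots,A_m\in\mathcal S_n$ have norm at most $R^{1/3}$, then $(A_0+\Xi_0)+\sum_sx_s(A_s+\Xi_s)$ is transversal to every $W(p,q)$ at every point of $\mathbb R^m$.*

Regularity is unaffected by multiplying the mapping by a positive constant. Thus a family of size one may be perturbed by bits of size $e^{-\nu/3}$.

**COROLLARY 2.3.** *On the event of Theorem 2.1 or Theorem 2.2(a), let $x^*\in(-1,1)^m$ be a local minimizer of the largest eigenvalue of the perturbed mapping, with multiplicity $q$. Then transversality to $W(0,q)$ holds at $x^*$, and both $B$ and the Hessian of $\lambda_1$ on $V(0,q)$ are positive definite.*

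*Proof.* Both are nonnegative definite by the necessary conditions of [19, §3], and both are nonsingular. □

These are the regularity conditions used in [19, §§4–6] for local quadratic convergence and for differentiability of the solution with respect to the data. For a sum of the largest eigenvalues, property (i) shows that the constrained problem of [19] is smooth and has unique multipliers.

A bound on the size of the family cannot be avoided in Theorem 2.1. With derivatives of size $2^{Cn}$, the first two rows of a one-parameter family can run through the negatives of all possible first two rows of $\Xi$. Then $\mathcal A+\Xi$ always has a multiple eigenvalue somewhere, and (2.1) fails there because $m=1$.

## 3. Local equations.

We first reduce the family to a small matrix, with control of the size of all quantities involved.

**LEMMA 3.1.** *Every $k$-dimensional subspace of $\mathbb R^N$ has a basis matrix $U$, with $|U|\le1$, in which $k$ of the rows form $I_k$. If $H\in\mathcal S_N$ has $k$ singular values $\ge\sigma>0$, there is a set $P$ of $k$ coordinates such that $\|Hy\|\ge\sigma\|y\|/N$ for all $y$ supported on $P$.*

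*Proof.* Take any basis matrix and multiply it by the inverse of a $k\times k$ submatrix with largest absolute determinant. Cramer's rule gives $|U|\le1$. Apply this to the span of the $k$ singular vectors, with orthogonal projection $\Pi$, and let $P$ index the rows forming $I_k$. For $y$ supported on $P$ we have $\|y\|=\|U^Ty\|\le N\|\Pi y\|\le N\|Hy\|/\sigma$. □

The next lemma uses a standard resolvent argument (cf. [8]).

**LEMMA 3.2.** *Let $A(z)\in\mathcal S_n$ depend, with Lipschitz constant at most $R^3$, on at most $3\nu$ parameters of modulus at most $R^2$. With probability at least $1-e^{-\nu^2}$, no matrix $A(z)+\Xi$ has more than $\nu^3$ eigenvalues in $[-n^{-3},n^{-3}]$.*

*Proof.* Fix $z$, and put $M=A(z)+\Xi$, $\eta=n^{-2}$ and $k=\lfloor\nu^3\rfloor$. Suppose $M$ has more than $k$ eigenvalues in $[-\eta,\eta]$. Then $\operatorname{Im}\operatorname{tr}(M-i\eta)^{-1}\ge1/(2\eta)$, so some diagonal entry of the resolvent, say the $j$th, has modulus at least $1/(2\eta n)$.

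Let $M'$ be $M$ without row and column $j$, let $b$ be the off-diagonal part of column $j$, and let $\Pi$ be the spectral projection of $M'$ for $[-\eta,\eta]$. By interlacing, $\operatorname{rank}\Pi\ge k$. The Schur complement formula gives

$$2\eta n\ge\operatorname{Im}\,b^T(M'-i\eta)^{-1}b\ge\|\Pi b\|^2/(2\eta),$$

so $\|\Pi b\|\le2n^{-3/2}$.

Condition on $M'$, choose $P$ for $\Pi$ by Lemma 3.1, and condition on the entries of $b$ outside $P$. The $2^k$ remaining values of $\Pi b$ are $1/n$ apart, so at most one of them is this small. Hence the probability for fixed $z$ is at most $n2^{-k}$. A union bound over a net of $e^{C\nu^2}$ values of $z$ completes the proof. □

For an index set $I$ with $k$ elements and complement $\bar I$, list the indices of $I$ first and put

$$G=M_{\bar I\bar I}^{-1},\qquad K=\begin{pmatrix}I_k\\-GM_{\bar II}\end{pmatrix},\qquad S=M_{II}-M_{I\bar I}GM_{\bar II}. \tag{3.1}$$

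Then $MK=\binom S0$ and $\ker M=K\ker S$. The derivative of $S$ when $M$ moves in the direction $H$ is $K^THK$. Any bound on $\|G\|$ below includes the assertion that $G$ exists. We choose $I$ by a maximal volume principle (cf. [15]).

**LEMMA 3.3.** *If $M\in\mathcal S_n$ is singular and has at most $\nu^3$ eigenvalues in $[-n^{-3},n^{-3}]$, then $\|G\|\le2n^6$ for some $I$ with $1\le k\le\nu^3$.*

*Proof.* Put $\tau=n^{-5}$, and let $I$ maximize $\tau^{k}|\det M_{\bar I\bar I}|$, the empty determinant being 1. Then $G$ exists and $k\ge1$. Adding one or two indices to $I$ multiplies the determinant by a principal minor of $G$. Removing one or two multiplies it by a principal minor of $S$. Maximality therefore gives $|G|\le2/\tau$ and $|S|\le2\tau$. Since $\|MKc\|\le2n\tau\|c\|\le n^{-3}\|Kc\|$ for all $c$, we have $k\le\nu^3$. □

The following estimate takes the place of absolute continuity. We write $H_t=\sum_jt_jH_j$.

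**PROPOSITION 3.4.** *Let $1\le l\le2\nu$, and let $A,H_1,\dots,H_l\in\mathcal S_n$ satisfy $\|A\|\le nR$ and $\|H_j\|\le R$. Suppose that every $H_t$ with $|t|=1$ has at least $n/\nu$ singular values $\ge1/R$. Fix $I$ with $1\le k\le\nu^3$, define (3.1) for $M=A+\Xi$, and put $S_j=K^TH_jK$. Regard $\mathcal J=(S,S_1,\dots,S_l)$ as a point of $\mathbb R^D$, where $D=(l+1)k(k+1)/2\le3\nu^7$. Then, for $\varepsilon=e^{-\nu^{16}}$ and every $y\in\mathbb R^D$,*

$$\mathbf P\big(\|G\|\le R,\ |\mathcal J-y|\le\varepsilon\big)\le e^{C\nu^{15}}\varepsilon^D .$$

It is proved in §§4 and 5. The deduction of Theorem 2.1 is a quantitative version of the Bulinskaya argument for random fields (see [2]).

*Proof of Theorem 2.1.* Put $l=m+1$, $z=(x,\lambda)$ and $M(z)=\mathcal A(x)+\Xi-\lambda I_n$, for $|x|\le2$ and $|\lambda|\le3R$. With $H_j=\partial M/\partial z_j$ we have $S_j=\partial S/\partial z_j$. By (A) and (B), Proposition 3.4 applies at each $z$.

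Choose $I$ with $1\le k\le\nu^3$, a subset of $r\ge1$ of its indices, which we list first, and one position in an $r\times r$ matrix. There are at most $e^{\nu^4}$ such choices. Let $U=\binom{I_r}{X}$ be a $k\times r$ matrix, and let $\Gamma\in\mathcal S_r$ have the entry 1 in the chosen position. Partition $S$ into blocks conformally with $U$. For $\zeta=(z,X,\Gamma)$ with $|X|,|\Gamma|\le2$, define

$$\Phi(\zeta)=\Big(U^TSU,\ \ S_{21}+S_{22}X,\ \ \big(\langle\Gamma,U^TS_sU\rangle\big)_{s=1}^m\Big).$$

Both $\zeta$ and $\Phi$ have $a=m+r(k-r)+r(r+1)/2$ components.

*Nonregular points give exceptional zeros.* Call a zero of $\Phi$ *exceptional* if it satisfies

$$|x|,|X|,|\Gamma|\le1,\qquad|\lambda|\le2R,\qquad\|G\|\le2n^6,$$

and either the Jacobian of $\Phi$ or the matrix $\Gamma$ is singular there. We claim that, on the event of Lemma 3.2, failure of regularity at $x^*\in[-1,1]^m$ produces an exceptional zero.

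Let $\lambda^*$ be the offending eigenvalue, $r$ its multiplicity, and $z^*=(x^*,\lambda^*)$. Choose $I$ by Lemma 3.3 and a basis $U$ of $\ker S(z^*)$ by Lemma 3.1. Then $S_{22}(z^*)$ is invertible, so near $z^*$ the second group of equations has the solution $X=-S_{22}^{-1}S_{21}$. After this substitution, $F(z)=U^TSU$ satisfies $\partial_jF=U^TS_jU$. At a zero, the Jacobian of $\Phi$ is singular if and only if that of the system

$$F(z)=0,\qquad\langle\Gamma,\partial_sF(z)\rangle=0,\quad s=1,\dots,m, \tag{3.2}$$

is singular. Moreover, $\{F=0\}$ is locally the graph of $\lambda_q$ over $V(p,q)$. Since $KU$ is a basis of the eigenspace, (2.1) says that $dF(z^*)$ is onto.

If $dF(z^*)$ is not onto, take $\Gamma\ne0$ orthogonal to its range and divide it by an entry of largest modulus. This gives a solution of (3.2) at which the equations $F=0$ have dependent gradients. It is an exceptional zero.

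Otherwise (ii) fails, and $z^*$ is a stationary point of $\lambda$ subject to $F(z)=0$. Its multiplier, normalized in the same way, solves (3.2) and is congruent to a nonzero multiple of $B$. If $B$ is singular, the zero is exceptional. If the Hessian on the manifold is singular, the linearized Lagrange equations have a solution $(\dot z,\dot\Gamma)$ with $\dot z\ne0$. Adding a multiple of $(0,\Gamma)$ makes $\dot\Gamma$ vanish in the chosen position, and gives a null vector of the Jacobian of (3.2). This proves the claim.

*Exceptional zeros are unlikely.* For fixed $\zeta$, the vector $\Phi(\zeta)$ is linear in $\mathcal J$. Given the other coordinates of $\mathcal J$, the inequality $|\Phi|\le\varepsilon$ determines $S_{21}$, $S_{11}$ and one entry of each of $S_1,\dots,S_m$ to within $R\varepsilon$. Also $|\mathcal J|\le R^C$ when $\|G\|\le R$. The relevant values of $\mathcal J$ are therefore covered by $R^{CD}\varepsilon^{a-D}$ cubes of radius $\varepsilon$. Let

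$$\mathcal N=\{\zeta:\|G\|\le R,\ |\Phi(\zeta)|\le\varepsilon\}.$$

Proposition 3.4 gives $\mathbf P(\zeta\in\mathcal N)\le e^{C\nu^{15}}\varepsilon^a$.

Let $\mathcal N'$ be the part of $\mathcal N$ where $\Gamma$ has an eigenvalue in $[-\varepsilon,\varepsilon]$. Such $\Gamma$ form a set of measure at most $C^{r^2}\varepsilon$. To see this, take the cone over the set with scaling factors in $[1/2,1]$, and integrate along lines parallel to $I_r$. By Fubini's theorem,

$$\mathbf E\operatorname{vol}\mathcal N\le e^{C\nu^{15}}\varepsilon^a,\qquad\mathbf E\operatorname{vol}\mathcal N'\le e^{C\nu^{15}}\varepsilon^{a+1}. \tag{3.3}$$

Within distance $R^{-3}$ of an exceptional zero we have $\|G\|\le R$, and by (A) the first two derivatives of $\Phi$ are bounded by $R^C$. If the Jacobian is singular, $\mathcal N$ contains a box of length $R^{-C}\sqrt\varepsilon$ in a null direction and width $R^{-C}\varepsilon$ in the other directions. Thus $\operatorname{vol}\mathcal N\ge R^{-Ca}\varepsilon^{a-1/2}$. If $\Gamma$ is singular, then $\operatorname{vol}\mathcal N'\ge R^{-Ca}\varepsilon^a$.

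By (3.3) and Markov's inequality, the probability of an exceptional zero, summed over all choices, is at most $e^{C\nu^{15}}\sqrt\varepsilon\le e^{-\nu^2}$. □

*Proof of Theorem 2.2.* (a) The mapping $\mathcal A(x)+\sum_sx_s\Xi_s$ satisfies (A). To check (B), let $\tau=\max_{s\ge1}|t_s|$. If $\tau<n^3/R$, then $|t_0|=1$ and the sum of the remaining terms has norm at most $1/2$.

Otherwise, divide the matrix by a coefficient $t_s$, $s\ge1$, of modulus $\tau$. Apply Lemma 3.2 to $\Xi_s$, conditionally on the other bit matrices, with $x$ and the ratios $t_j/t_s$ as parameters. Outside an event of probability $me^{-\nu^2}$, all but $\nu^3$ singular values of the original matrix are at least $\tau n^{-3}\ge1/R$. Theorem 2.1 now applies to $\Xi_0$. The total probability of failure is at most $(m+2)e^{-\nu^2}$.

(b) Write $\tilde A_s=A_s+\Xi_s$ and $x_0=1$. By (2.1), failure of transversality gives $\lambda$ and a nonzero $Y\in\mathcal S_n$, orthogonal to $I_n,\tilde A_1,\dots,\tilde A_m$, with $(\sum_{s\ge0}x_s\tilde A_s-\lambda I_n)Y=0$. Taking the trace shows that $Y$ is orthogonal to $\tilde A_0$ as well. Divide by an $x_s$ of largest modulus. Transversality then fails in the unit cube for one of the $m+1$ mappings $\tilde A_s+\sum_{j\ne s}y_j\tilde A_j$. The proof of (a) applies to each of these, and $(m+1)(m+2)e^{-\nu^2}\le e^{-\nu}$. □

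## 4. Distribution of the reduced matrices.

Put

$$T=e^{\nu^{20}},\qquad\Lambda=e^{4\nu^5},\qquad J=\lceil\nu^8\rceil,\qquad e(t)=e^{2\pi it}.$$

Let $[y]$ be the entrywise nearest integer point to $y$, and set $\|y\|_{\mathbb T}=\|y-[y]\|$ and $|y|_{\mathbb T}=|y-[y]|$. We use the inequality $|\cos\pi t|\le1-4|t|_{\mathbb T}^2$.

The arithmetic input is the following statement, proved in §5. It says that the vectors $Q(\omega)w$ can be close to the integer lattice, or *resonant*, on only a few scales.

**PROPOSITION 4.1.** *Let $n-\nu^3\le N\le n$ and $1\le l\le2\nu$. Let $A,H_1,\dots,H_l\in\mathcal S_N$ satisfy $\|A\|\le nR$ and $\|H_j\|\le R$, and let every $H_t$ with $|t|=1$ have at least $n/(2\nu)$ singular values $\ge1/R$. Fix a set $\Delta$ of $\lceil\nu^{46}\rceil$ coordinates. Put $M=A+\Xi$, $G=M^{-1}$ and*

$$Q(\omega)=\omega_0G+\sum_{j=1}^l\omega_jGH_jG.$$

*With probability at least $1-e^{-n/4}$, the following holds. If $\|G\|\le R$, there are no nonzero $w\in\{0,\pm1\}^N$ supported on $\Delta$ and $\omega^1,\dots,\omega^J\in\mathbb R^{l+1}$ such that*

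$$R^{10}\le|\omega^i|\le T,\qquad|\omega^{i+1}|\ge3|\omega^i|,\qquad\|Q(\omega^i)w\|_{\mathbb T}\le\nu^{23} \tag{4.1}$$

*for all applicable $i$.*

*Proof of Proposition 3.4.* Deleting $k$ rows and columns lowers the number of singular values above any threshold by at most $2k$. Hence Proposition 4.1 applies to the blocks indexed by $\bar I$. Since $e^{-n/4}\le\varepsilon^D$, we may condition on a block $\Xi_{\bar I\bar I}$ for which its conclusion holds and $\|G\|\le R$. We also condition on $\Xi_{II}$.

Let $b_1,\dots,b_k$ be the columns of $\Xi_{\bar II}$. Let $Z\in\mathbb R^D$ list the upper triangular entries of $-S,S_1,\dots,S_l$, with the diagonal entries halved. Write a frequency as $\Theta=(\omega^{uv})_{u\le v}$, with $\omega^{uv}\in\mathbb R^{l+1}$. By (3.1),

$$\Theta\cdot Z=\sum_{u<v}b_u^TQ(\omega^{uv})b_v+\tfrac12\sum_ub_u^TQ(\omega^{uu})b_u+(\text{an affine function of the }b_u).$$

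Let $\varphi(\Theta)=\mathbf Ee(\Theta\cdot Z)$. Call an integer $j$, with $1\le2^j\le T/2$, *bad* if $|\varphi(\Theta)|>T^{-D}$ for some $\Theta$ with $2^j\le|\Theta|\le2^{j+1}$.

*There are at most $4\nu^8$ bad integers.* We decouple as in [6], [9]. Given $\Theta$, choose $\omega=\omega^{uv}$ with $|\omega|=|\Theta|$. Fix all bits except the part $\xi$ of $b_u$ on $\Delta$ and the part $\xi'$ of $b_v$ off $\Delta$. The phase then has the form $f(\xi)+g(\xi')+\xi^TQ(\omega)\xi'$. The Cauchy–Schwarz inequality gives

$$|\varphi(\Theta)|^2\le\mathbf E_y\prod_{i\in\Delta}|\cos\pi(Q(\omega)y)_i|,$$

where $y$ is the difference of two independent copies of $\xi'$. Put $h=\nu^{28}$. If $|\varphi(\Theta)|>T^{-D}\ge e^{-3\nu^{27}}$, it follows that

$$\mathbf P_y\big(\|(Q(\omega)y)_\Delta\|_{\mathbb T}^2\le h\big)\ge e^{-h}. \tag{4.2}$$

Suppose that more than $4\nu^8$ integers are bad. Discard those with $2^j<R^{10}$ and take every third one of the rest. This yields $\omega^1,\dots,\omega^J$ satisfying (4.2) and the first two conditions of (4.1).

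We find one $w$ that serves them all by a positivity argument (cf. [14]). Let $y^1,\dots,y^J$ be independent copies of $y$. Let $w$ be supported on $\Delta$, with independent entries equal to $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. Evaluate $\mathbf Ee\big(w^T\sum_jQ(\omega^j)y^j\big)$ in the two possible orders:

$$\mathbf E_w\prod_{j=1}^J\prod_{i\notin\Delta}\cos^2\pi(Q(\omega^j)w)_i=\mathbf E_y\prod_{i\in\Delta}\Big(1-\tfrac12\sin^2\pi\Big(\sum_jQ(\omega^j)y^j\Big)_i\Big).$$

By (4.2) and the inequality $1-\frac12\sin^2\pi t\ge e^{-\pi^2|t|_{\mathbb T}^2}$, the right side is at least $e^{-Jh-\pi^2J^2h}\ge2e^{-\nu^{45}}$. The probability that $w=0$ is smaller than $e^{-\nu^{45}}$. Hence the product on the left is at least $e^{-\nu^{45}}$ for some $w\ne0$. For this $w$ and every $j$,

$$\|Q(\omega^j)w\|_{\mathbb T}^2\le\nu^{45}+\tfrac14\lceil\nu^{46}\rceil\le\nu^{46}.$$

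This contradicts Proposition 4.1.

*Few bad scales imply the estimate.* Let $\mu$ be the law of $Z$, and put

$$\rho_j=1+2^{jD}\sup_y\mathbf P(|Z-y|\le2^{-j}).$$

Clearly $\rho_0\le2$ and $\rho_{j+1}\le2^D\rho_j$.

Let $\kappa(y)=\prod_i(\sin\pi y_i/\pi y_i)^2$, a probability density whose Fourier transform is supported in $[-1,1]^D$. Let $\chi$ be the $D$-fold product of a fixed Schwartz function whose transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Write $\kappa_j(y)=2^{jD}\kappa(2^jy)$, and define $\chi_j$ likewise. Covering by cubes gives

$$\rho_j\le1+C^D\sup(\mu*\kappa_j),\qquad\sup|\mu*\chi_i|\le C^D\rho_i.$$

Suppose that $2^j\le T$ and none of $i,\dots,j-1$ is bad. The transform of $\mu*\kappa_j-\mu*\chi_i*\kappa_j$ is then bounded by $T^{-D}$ and supported in $[-T,T]^D$. This function is thus bounded by $2^D$, and so $\rho_j\le C^D\rho_i$.

Each bad integer, and each run of integers that are not bad, therefore costs a factor $C^D$. Hence $\rho_j\le e^{CD\nu^8}\le e^{C\nu^{15}}$ whenever $2^j\le T$. Taking $\varepsilon\le2^{-j}<2\varepsilon$ finishes the proof. □

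## 5. Resonances.

We prove Proposition 4.1 by showing that resonances on many scales combine into one that is almost exact, and that almost exact resonances do not occur.

In this section $n/2\le N\le n$, and $M=A+\Xi$ has order $N$ with $\|A\|\le nR$. We consider $N\times d$ matrices $X$ with $2\le d\le3\nu$ and $|X|\le T^4$, and denote their rows by $X_i$. For $\theta$ uniform on $[-1,1]^d$, put

$$\alpha(X)=\mathbf P_\theta(\|X\theta\|_{\mathbb T}\le\nu^{25}),\qquad\beta(X)=\mathbf P_\theta(\|X\theta\|_{\mathbb T}\le\nu^{75}).$$

Both events contain the cube $|\theta|\le T^{-5}$. Thus $e^{-15\nu^{21}}\le\alpha\le\beta\le1$, and each of these numbers lies in one of at most $\nu^{22}$ dyadic intervals.

**LEMMA 5.1.** *(a) Let $\mathcal L$ be a nonrandom affine mapping with $|\mathcal L(X)-\mathcal L(X')|\le R^2|X-X'|$. Consider a nonrandom set of matrices on which $\alpha\le a$, and which is a union of $L$ classes of $|\cdot|$-diameter at most $R^{-3}$. The probability that this set contains a solution of*

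$$|\Xi X-\mathcal L(X)|\le1 \tag{5.1}$$

*is at most $L(C^da)^N$.*

*(b) For $0<b\le1$, the matrices $[X]$ with $\beta(X)\ge b$, viewed as lists of rows, are covered by at most $2^N$ products $\mathcal C_1\times\dots\times\mathcal C_N$. Each factor $\mathcal C_i\subset\mathbb Z^d$ has at most $(Cd)^d/b$ elements.*

*(c) If $d=2$ and at least $\nu^{100}$ rows satisfy $|X_i|\ge1$, then $\beta(X)\ge\nu\alpha(X)/20$.*

The proof is in the Appendix. Next we exclude sparse vectors in the usual way (cf. [18]).

**LEMMA 5.2.** *Fix a set $\Delta$ of $\lceil\nu^{46}\rceil$ coordinates. With probability at least $1-2^{-N/2}$, every $y\ne0$ with $|(My)_i|\le|y|/4$ for all $i\notin\Delta$ has at least $\nu^{160}$ entries of modulus $\ge R^{-2}|y|$.*

*Proof.* Normalize a counterexample so that $y_j=|y|=1$ for some $j$, and round its other entries toward zero to multiples of $R^{-2}$. The resulting vector $y'$ has fewer than $\nu^{160}$ nonzero entries, and $|(My')_i|<1/2$ off $\Delta$. There are at most $e^{\nu^{162}}$ possible vectors $y'$. Fix one, and condition on all bits except the $\Xi_{ij}$ with $i$ outside $\Delta$ and outside the support of $y'$. Each remaining bit has at most one admissible value, so the probability is at most $2^{-N+2\nu^{160}}$. □

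**LEMMA 5.3.** *Let $H\in\mathcal S_N$ have norm at most $nR$ and at least $n/\nu^2$ singular values $\ge1/R$. Fix $f,g\in\mathbb R^N$. With probability at least $1-e^{-N}$, there is no pair $u\in\mathbb R^N$, $v\in\mathbb Z^N$, with $|u|,|v|\le T^2$, such that*

$$|Mu-f|\le1/\Lambda,\qquad|Mv-Hu-g|\le1/\Lambda, \tag{5.2}$$

*and $\max(|v_i|,R^6|u_i|)\ge1$ for at least $\nu^{100}$ indices $i$.*

*Proof.* Put $j_*=\lceil\nu^4\rceil$, so that $R^{3j_*}\le\Lambda$. For $2\le j\le j_*$ let $X^j=(v,R^{3j}u)$. By (5.2), each $X^j$ solves a system of the form (5.1).

Because $v$ is integral, $[X^{j+1}]$ determines $X^j$ to within $R^{-3}$. Let $C_1$ be a large constant, and consider the pairs with $a/2<\alpha(X^j)\le a$ and $\beta(X^{j+1})\ge C_1\alpha(X^j)$. By Lemma 5.1(b), they give at most $(C/(C_1a))^N$ values of $[X^{j+1}]$. By Lemma 5.1(a), they include a solution with probability at most $(C/C_1)^N$.

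Sum over $j$ and dyadic $a$, and use Lemma 5.1(c). Outside an event of probability $e^{-2N}$, every pair as in the statement satisfies $\beta(X^{j+1})\le C_1\alpha(X^j)\le\beta(X^j)/e$ for $2\le j<j_*$. Since $\Xi v$ is integral, such a pair belongs to the nonrandom set defined by

$$\beta(X^{j_*})\le e^{2-j_*}\beta(X^2),\qquad|Hu+g-Av|_{\mathbb T}\le1/\Lambda. \tag{5.3}$$

Restrict this set to $b\le\beta(X^2)<2b$ and $b_*\le\beta(X^{j_*})<2b_*$, with $b,b_*$ dyadic. Choose a set $P$ of $k=\lceil n/\nu^2\rceil$ coordinates for $H$ by Lemma 3.1. Classify the pairs by the rows of $[X^2]$ in $P$ and the rows of $[X^{j_*}]$ outside $P$. By Lemma 5.1(b), there are at most $C^Nb^{-k}b_*^{k-N}$ classes.

Two pairs in one class have the same $v$. The difference $y$ of their vectors $u$ satisfies $|y|\le R^{-6}$, and $|y_i|\le R^{-3j_*}$ off $P$. Hence $|Hy|<1/2$. But $|Hy|_{\mathbb T}\le2/\Lambda$ by (5.3), so in fact $|Hy|\le2/\Lambda$. The choice of $P$ now gives

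$$|y|\le RN\big(2\sqrt N+nR\sqrt N\big)R^{-3j_*}\le R^{3-3j_*}.$$

Thus each class determines $X^{j_*-2}$ to within $R^{-3}$.

Rescaling the second coordinate of $\theta$ shows that $\alpha(X^{j_*-2})\le R^6\beta(X^{j_*})\le2R^6b_*$. By Lemma 5.1(a) and (5.3), the probability of a solution is at most

$$(CR^6)^N(b_*/b)^k\le\exp\big(7\nu N-(j_*-3)n/\nu^2\big)\le e^{-3N}.$$

Summing over $b$ and $b_*$ proves the lemma. □

*Proof of Proposition 4.1.* Put $d=l+1$, and for each $w$ let

$$X=T\,(Gw,\ GH_1Gw,\ \dots,\ GH_lGw).$$

If $\|G\|\le R$, then $|X|\le T^2$. The columns $x^0,\dots,x^l$ of $X$ satisfy $\Xi x^0=Tw-Ax^0$ and $\Xi x^j=H_jx^0-Ax^j$. This is a system of the form (5.1).

*Step 1: a volume comparison.* Classify matrices by $[R^3X]$. By Lemma 5.1(a) and (b), the probability of a solution with $a/2<\alpha(X)\le a$ and $\beta(R^3X)\ge R^d\alpha(X)$ is at most $(Cd/R)^{dN}$. Sum over $w$ and dyadic $a$. Outside an event of probability $e^{-N}$, for every $w$ the sets

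$$\mathcal F=\{|\theta|\le1:\|X\theta\|_{\mathbb T}\le\nu^{25}\},\qquad\mathcal F'=\{|\theta|\le R^3:\|X\theta\|_{\mathbb T}\le\nu^{75}\}$$

satisfy

$$\operatorname{vol}\mathcal F'\le R^{4d}\operatorname{vol}\mathcal F. \tag{5.4}$$

Assume (5.4), the conclusion of Lemma 5.2, and $\|G\|\le R$. Suppose that (4.1) holds, and put $\theta^i=\omega^i/T$.

*Step 2: an almost exact resonance.* Form a matrix $\tilde X$ from $\lceil\nu^{75}\rceil$ rows of $X$, chosen independently and uniformly. Put

$$\mathcal B=\{|\theta|\le1:|\tilde X\theta|_{\mathbb T}\le\nu^{-35}\},\qquad\mathcal B'=\{|\theta|\le R^3:|\tilde X\theta|_{\mathbb T}\le\nu^{-30}\}.$$

A fixed $\theta$ in the unit cube lies outside $\mathcal B$ with probability at most $4\nu^{-55}\|X\theta\|_{\mathbb T}^2$. The sample misses a given set of at least $\nu^{150}$ rows with probability at most $e^{-\nu^{25}}$. If $\|X\theta\|_{\mathbb T}>\nu^{75}$, then at least $\nu^{150}$ rows satisfy $|X_i\theta|_{\mathbb T}>\nu^{-30}$. Recall also that $\operatorname{vol}\mathcal F\ge e^{-15\nu^{21}}$. By Fubini's theorem, Markov's inequality and a union bound, some sample has all of the following properties.

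1. Every $\theta^i$ lies in $\mathcal B$, and $\operatorname{vol}\mathcal B\ge\frac12\operatorname{vol}\mathcal F$.
2. $\operatorname{vol}\mathcal B'\le2\operatorname{vol}\mathcal F'$.
3. If $\theta=\sum_i\epsilon_i\theta^i$ with $\epsilon_i\in\{0,\pm1\}$, and $|\tilde X\theta|_{\mathbb T}\le\Lambda^{-2}$, then $|X_i\theta|_{\mathbb T}\le\Lambda^{-2}$ for all but at most $\nu^{150}$ rows.

We claim that the finite set $\mathcal Z=\{[\tilde X\theta]:\theta\in\mathcal B\}$ spans a space of dimension less than $\varrho=\lceil7d\nu\rceil$. This is an instance of the principle that small growth forces low dimension (cf. [10]).

Suppose the claim is false. Choose $z_1,\dots,z_\varrho\in\mathcal Z$ successively, each as far as possible from the span of its predecessors, and let $z_i=[\tilde X\vartheta_i]$ with $\vartheta_i\in\mathcal B$. The $2^\varrho$ translates

$$\mathcal B+3\sum_ia_i\vartheta_i,\qquad a_i\in\{0,1\},$$

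lie in $\mathcal B'$, because $(3\varrho+1)\nu^{-35}\le\nu^{-30}$. The same bound shows that rounding is additive on these sums. If two translates met, we would get $z-z'=3\sum_i\epsilon_iz_i$ with $z,z'\in\mathcal Z$ and $\epsilon_i\in\{0,\pm1\}$ not all zero. Let $i$ be the last index with $\epsilon_i\ne0$, and measure distances from the span of $z_1,\dots,z_{i-1}$. The right side is three times as far away as $z_i$, and the left side is at most twice as far. So the translates are disjoint. By (5.4), $2^\varrho\le4R^{4d}$, which is false. This proves the claim.

The errors $\tilde X\theta^i-[\tilde X\theta^i]$ therefore lie in a space of dimension at most $d+\varrho\le25\nu^2$. Their $2^J$ subset sums lie in its unit ball for the norm $|\cdot|$. Since $2^J>(3\Lambda^2)^{25\nu^2}$, two of these sums are within $\Lambda^{-2}$ of each other. By property 3, we obtain a nontrivial signed sum $\omega$ of the $\omega^i$ and a set $\Omega$ of at most $\nu^{150}$ indices such that $y=Q(\omega)w$ satisfies

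$$|y_i|_{\mathbb T}\le\Lambda^{-2},\qquad i\notin\Omega. \tag{5.5}$$

By the separation in (4.1), $R^9\le|\omega|\le2T$.

*Step 3: exclusion of (5.5).* Write $\omega=(\omega_0,\tau t)$ with $\tau\ge0$ and $|t|=1$, and put $u=\tau Gw$. Then $|u|,|y|\le T^2/2$ and

$$Mu=\tau w,\qquad My=H_tu+\omega_0w. \tag{5.6}$$

If $|u|\ge R^{-4}$, Lemma 5.2 gives at least $\nu^{160}$ entries of $u$ of modulus $\ge R^{-6}$. If $|u|<R^{-4}$, then $\tau\le1$ and $|H_tu|\le1$. In that case $|\omega_0|\ge R^9$, so $|y|\ge R^6$, and Lemma 5.2 gives at least $\nu^{160}$ entries of $y$ of modulus $\ge R^4$. In either case the pair $u_{\bar\Omega}$, $v=[y_{\bar\Omega}]$ satisfies the last condition of Lemma 5.3.

Round $\omega_0,\tau,t,u_\Omega$ and $y_\Omega$ to multiples of $1/\lceil T^4\rceil$. This preserves $|t|=1$. Together with $w$ and $\Omega$, the rounded data take at most $e^{\nu^{172}}$ values. Fix one value, and condition on the rows of $\Xi$ indexed by $\Omega$. Using the rounded data, define

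$$H=(H_t)_{\bar\Omega\bar\Omega},\qquad f=\tau w_{\bar\Omega}-M_{\bar\Omega\Omega}u_\Omega,\qquad g=\omega_0w_{\bar\Omega}+(H_t)_{\bar\Omega\Omega}u_\Omega-M_{\bar\Omega\Omega}y_\Omega.$$

These are now nonrandom, while $\Xi_{\bar\Omega\bar\Omega}$ is still a random bit matrix. The matrix $H$ has at least $n/(2\nu)-2\nu^{150}\ge n/\nu^2$ singular values $\ge1/R$. By (5.5) and (5.6), the pair $(u_{\bar\Omega},v)$ satisfies (5.2) for $M_{\bar\Omega\bar\Omega}$. Lemma 5.3 bounds the probability of such a pair by $e^{-n/2}$.

The total probability of failure is at most $e^{-N}+2^{-N/2}+e^{\nu^{172}-n/2}\le e^{-n/4}$. □

## 6. Appendix.

Here we prove Lemma 5.1. Parts (a) and (c) follow the Fourier method of Halász [11]. Part (b) is a container argument in the spirit of [5].

*Proof of (a).* Choose a representative in each class. If the class contains a solution of (5.1), its representative $X$ satisfies $|\Xi X-\mathcal L(X)|\le3$. So it suffices to show, for fixed $X$ and $Y$, that

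$$\mathbf P(|\Xi X-Y|\le3)\le(C^d\alpha(X))^N.$$

Form a set $P$ by including each index independently with probability $\nu^{-25}$. Then

$$\mathbf E_P\mathbf E_\theta\prod_{j\in P}|\cos\pi X_j\theta|\le\mathbf E_\theta\exp\big(-4\nu^{-25}\|X\theta\|_{\mathbb T}^2\big)\le\alpha(X)+e^{-4\nu^{25}}\le2\alpha(X).$$

Fix a set $P$, with $k\le3N\nu^{-25}$ elements, for which the inner average is at most $6\alpha(X)$.

Condition on the bits with both indices outside $P$. The rows $(\Xi X)_i$, $i\notin P$, become independent, and each is a translate of $\sum_{j\in P}\Xi_{ij}X_j$. Convolution with the $d$-dimensional kernel $\kappa$ of §4 gives Esseen's inequality

$$\sup_y\mathbf P(|Z-y|\le3)\le C^d\,\mathbf E_\theta|\mathbf Ee(\theta\cdot Z)|$$

for any random vector $Z\in\mathbb R^d$. The required probability is thus at most $(C^d\alpha(X))^{N-k}$. Finally, $\alpha(X)^{-k}\le e^{45N\nu^{-4}}\le2^N$. □

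*Proof of (b).* Let $\mathcal F=\{|\theta|\le1:\|X\theta\|_{\mathbb T}\le\nu^{75}\}$, and let $g(y)$ be the mean of $\cos2\pi\theta\cdot y$ over $\theta\in\mathcal F$. By Plancherel's theorem, $\int g^2=1/\operatorname{vol}\mathcal F\le1/b$.

Draw $k=\lceil\nu^{22}\rceil$ independent uniform points of $\mathcal F$, and let $g_1(y)$ be the corresponding empirical mean. If $g(y)\le1/4$, Hoeffding's inequality gives $\mathbf P(g_1(y)\ge1/2)\le e^{-k/32}$. Hence, for some sample,

$$\operatorname{vol}\{|y|\le2T^4:g_1(y)\ge1/2\}\le16/b+(4T^4)^de^{-k/32}\le17/b. \tag{6.1}$$

Round the sample points to multiples of $T^{-5}$, and let $g_2$ be the resulting mean. It differs from $g_1$ by at most $0.01$ for $|y|\le T^4$. Put

$$\mathcal C=\{[y]:|y|\le T^4,\ g_2(y)\ge3/4\}.$$

Choose one such $y$ for each element of $\mathcal C$. The cubes of radius $1/(50d)$ about these points lie in the set (6.1), and no point belongs to more than $2^d$ of them. So $\mathcal C$ has at most $(Cd)^d/b$ elements. It is determined by the rounded sample, which takes at most $e^{\nu^{44}}$ values.

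Since $\sum_i(1-g_1(X_i))\le2\pi^2\nu^{150}$, all but at most $100\nu^{150}$ rows have $g_1(X_i)\ge0.8$, and hence $[X_i]\in\mathcal C$. Take $\mathcal C_i=\mathcal C$ for these rows and $\mathcal C_i=\{[X_i]\}$ for the others. The positions and rounded values of the other rows can be chosen in at most $e^{\nu^{172}}$ ways. Altogether there are fewer than $2^N$ products. □

*Proof of (c).* If $|X_i|\ge1$, the density of $X_i\theta$ modulo 1 is at most $3/2$, so $\mathbf E_\theta|X_i\theta|_{\mathbb T}^2\ge1/72$. Hence $\|X\theta\|_{\mathbb T}\ge\nu^{50}/9$ somewhere in $[-1,1]^2$. By continuity, this square contains points $\vartheta_j$ with $\|X\vartheta_j\|_{\mathbb T}=3j\nu^{25}$ for $j=1,\dots,\lfloor\nu\rfloor$.

Translate the set defining $\alpha(X)$ by each $\vartheta_j$. By the triangle inequality the translates are disjoint, and $\|X\theta\|_{\mathbb T}\le\nu^{75}/2$ on all of them. They lie in $[-2,2]^2$, so some square of side one contains at least one sixteenth of their total area. Subtracting one point of this portion maps it into the set defining $\beta(X)$. Thus $\beta(X)\ge\lfloor\nu\rfloor\alpha(X)/16\ge\nu\alpha(X)/20$. □
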